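# ONE LINEAR PROGRAM FOR SOLVING THE MINIMAX LINEAR FRACTIONAL PROGRAMMING PROBLEM TO ANY GIVEN ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider minimizing the largest of $p$ linear ratios over a polyhedron, given an interval of length $\Delta$ that contains the optimal value and positive bounds on the denominators. For accuracy $\epsilon$, the image space algorithm of Jiao, Ma and Shang has an iteration bound of order $\epsilon^{-p}$, and bisection solves $\lceil\log_2(\Delta/\epsilon)\rceil$ linear programs. We show that one exactly solved linear program suffices. It consists of the original constraints and $O(p\log(\Delta/\epsilon))$ further variables and inequalities. Its new coefficients are powers of two whose exponents grow polynomially in $\Delta/\epsilon$, so the gain is in the number and total dimension of the linear programs, not in bit complexity. Among instance-independent formulations that use one copy of the feasible region, we prove that the added size is optimal for fixed $p\ge2$, and that encoding length $\Omega(1/\epsilon)$ is unavoidable.

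**Key words:** *minimax linear fractional programming, global optimization, image space, extended formulation, computational complexity*

**Mathematics Subject Classification:** *90C32, 90C05, 90C60*

## 1 Introduction

The subject of this paper is the problem

$$\text{(MLFP)}:\begin{cases}\min & \Psi(x)=\max\left\{\dfrac{f_1(x)}{q_1(x)},\dots,\dfrac{f_p(x)}{q_p(x)}\right\}\\[2mm] \text{s.t.}& x\in D=\{x\in R^n\mid Ax\le b,\ x\ge0\},\end{cases}$$

with $p\ge2$, $A\in R^{m\times n}$, $f_i(x)=d_i^Tx+g_i$ and $q_i(x)=e_i^Tx+h_i$. We keep the hypotheses of [10]: $D$ is nonempty, all $f_i,q_i$ are bounded on $D$, and no $q_i$ vanishes there. After a change of signs, $q_i>0$ on $D$.

The image of $D$ under $(f,q)$ is a polytope. Hence the optimal value $r^*$ is attained, and there are numbers $L,U,\alpha_i$ and $K\in\{1,2,4,8,\dots\}$ such that

$$L\le r^*\le U,\qquad 0<\alpha_i\le q_i(x)\le K\alpha_i\quad(x\in D,\ i=1,\dots,p).\tag{1.1}$$

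We regard these numbers as given; Remark 4.3 explains how to obtain them. Put $\Delta=U-L$, let $0<\epsilon<\Delta/2$, and write

$$\ell=\lceil\log_2(\Delta/\epsilon)\rceil .$$

A point $x\in D$ is *$\epsilon$-optimal* if $\Psi(x)\le r^*+\epsilon$. As in [10], linear programs are solved exactly.

The problem (MLFP) arises in growth models, rational approximation and efficiency analysis. With one ratio it is a linear program in disguise, by the transformation of Charnes and Cooper [4]. With several ratios, the known methods fall into four groups.

- *Branch-and-bound methods* [9, 10, 15]. Jiao, Ma and Shang [10, Theorem 4.2] proved that their image space algorithm stops within
$$S=2^{\sum_{i=1}^p\lceil\log_2((U_i^0-L_i^0)/\epsilon)\rceil}-1$$
iterations, where $[L_i^0,U_i^0]$ is the range of the $i$th ratio. This amounts to at most $2S+1$ linear programs.
- *Bisection* [3, Section 4.2.5]. Since $\Psi$ is quasiconvex, $\ell$ linear programs with $m+p$ constraints suffice. This is the best worst-case count in terms of $\epsilon$ that we know of in the literature for $p\ge2$, and we take it as the benchmark.
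- *Dinkelbach-type methods* [1, 6]. These also solve a sequence of linear programs, and converge superlinearly under additional assumptions. The recent accelerations [5, 16] use the convexity or concavity of the parametric function of a single ratio.
- *Interior-point methods* [7, 14]. These are polynomial algorithms designed for fractional problems, rather than reductions to linear programming.

We replace the sequence of linear programs by a single one. The contributions are as follows.

(1) Under (1.1), an $\epsilon$-optimal solution is obtained from **one** linear program with $m+p(6\ell+8)$ constraints and $n+3p(\ell+1)+1$ variables (Theorem 4.2). No uniqueness or nondegeneracy is needed. The new coefficients are powers of two with exponents $O((\Delta/\epsilon)^{\log_23}\log 2K)$. If $\lceil\ell/\log_2\ell\rceil$ linear programs are allowed, the exponents are polynomial in $\ell$ and $\log K$.

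(2) We prove lower bounds for instance-independent formulations with one, possibly homogenized, copy of $D$ (Theorem 4.6). Already for ratios in $[0,1]$ and denominators in $[1,4]$, they need $\frac12\log_2(1/\epsilon)-7$ added inequalities and encoding length $\Omega(1/\epsilon)$. In particular, this class contains no exact analogue of the Charnes–Cooper transformation for $p\ge2$.

(3) If $\ell$ copies of $D$ are allowed and $U$ bounds $\Psi$ on $D$, one linear program with short coefficients suffices (Theorem 4.7).

Three earlier ideas lie behind the proofs. Kannai [12] and Mas-Colell [13] showed that convex preferences can be approximated by preferences with a concave utility, and our formulation is an explicit polyhedral instance of that phenomenon. Doubling the number of linear pieces at the cost of a constant number of inequalities is the idea of Ben-Tal and Nemirovski [2], developed in [11], although our doubling step is a different one. Bounding the number of inequalities by counting faces is due to Goemans [8].

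Section 2 builds the linear program, and Section 3 gives the algorithm and proves its convergence. Section 4 contains the upper and lower complexity bounds. Section 5 compares the bounds on an example, and Section 6 concludes.

## 2 Equivalent Problem and Its Linear Approximation

Define the affine functions

$$F_i(x)=\frac{f_i(x)-Lq_i(x)}{\alpha_i\Delta},\qquad G_i(x)=\frac{q_i(x)}{\alpha_i}.$$

Then $1\le G_i\le K$ on $D$, and $\max_iF_i/G_i=(\Psi-L)/\Delta$. So (MLFP) is equivalent to

$$\text{(EP)}:\quad\min\ \rho\quad\text{s.t.}\quad F_i(x)\le\rho\,G_i(x)\ \ (i=1,\dots,p),\quad x\in D,$$

whose optimal value is $\rho^*=(r^*-L)/\Delta\in[0,1]$.

We shall replace the product $\rho G_i$ by $G_i\varphi(t/G_i)$, where $t$ is a new variable and $\varphi$ is concave and rises from $0$ to $1$. This expression is jointly concave in $(t,G_i)$. The ratios now face different levels $\varphi(t/G_i)$, but all these levels lie between $\varphi(t/K)$ and $\varphi(t)$. It is therefore enough that $\varphi(Kt)-\varphi(t)$ be uniformly small. For example,

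$$\varphi(t)=\frac1N\sum_{j=0}^{N-1}\min\{1,t/K^j\}\tag{2.1}$$

satisfies $\varphi(Kt)-\varphi(t)\le1/N$, because the difference telescopes. However, (2.1) costs about $2N$ inequalities per ratio. The next construction achieves the same with $O(\log N)$, by imitating the sum of two rescaled copies of a function while evaluating that function only once.

Let $R_0=K$, and for $j\ge0$ let

$$\eta_j=2^{-2j-3},\qquad\delta_j=\eta_j/R_j,\qquad C_j=R_j/\eta_j^2,\qquad R_{j+1}=C_j^2R_j.\tag{2.2}$$

Define functions on $R^2$ by $\psi_0(t,v)=\min\{t,v\}$ and

$$\begin{aligned}\psi_{j+1}(t,v)&=\tfrac12\min\{w,\ v+w/C_j\},\\ \text{where}\quad w&=\psi_j\big(\min\{t,\ R_jv+t/C_j\},\ \min\{v+\delta_jt,\ C_jv\}\big).\end{aligned}\tag{2.3}$$

By induction, each $\psi_j$ is piecewise linear, concave, positively homogeneous and nondecreasing in both arguments. Put $\varphi_j(t)=\psi_j(t,1)$ for $t\ge0$.

**Theorem 2.1.** *For all $j\ge0$ and $t\ge0$:*

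*(i) $0\le\varphi_j(t)\le\min\{t,1\}$, and $\varphi_j(t)=1$ if $t\ge R_j$;*

*(ii) $\varphi_j(Kt)-\varphi_j(t)\le2^{1-j}-4^{-j}$.*

*Proof.* Both statements are clear for $j=0$. Assume them for $j$. Drop the index $j$ and write $\varphi^+=\varphi_{j+1}$. For $t\ge0$ set

$$t'=\min\{t,R+t/C\},\qquad v'=\min\{1+\delta t,C\},\qquad w=\psi(t',v')=v'\varphi(t'/v').$$

Thus $2\varphi^+(t)=\min\{w,1+w/C\}$. We have $1\le v'\le C$, $t'\ge\min\{t,R\}$ and $t'\ge t/C$. Also $C\ge64$ and $C/\delta=\eta C^2\ge R$.

Monotonicity gives $w\ge\varphi(t')\ge\varphi(\min\{t,R\})=\varphi(t)$ and $w\le v'\varphi(t)$. Hence

$$\varphi(t)\le w\le\varphi(t)+\delta t.\tag{2.4}$$

The function $\varphi$ is concave and vanishes at $0$, so it is subadditive. Since $\varphi(R/C)\le R/C=\eta^2$, we get

$$w/C\le\psi(t',C)/C=\varphi(t'/C)\le\varphi(t/C^2)+\eta^2.\tag{2.5}$$

If $t\ge\eta C^2$, then $v'=C$, and so

$$w/C=\varphi(t'/C)\ge\varphi(t/C^2)\qquad(t\ge\eta C^2).\tag{2.6}$$

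To prove (i), note that $0\le w\le\min\{t',v'\}\le\min\{t,C\}$. This gives $0\le\varphi^+(t)\le\min\{t,1\}$. If $t\ge C^2R$, then (2.6) gives $w=C$, so $\varphi^+(t)=1$.

To prove (ii), we first show that

$$\left|2\varphi^+(t)-\varphi(t)-\varphi(t/C^2)\right|\le\eta\qquad(t\ge0).\tag{2.7}$$

*Upper estimate.* If $t\le R$, then $2\varphi^+(t)\le w\le\varphi(t)+\eta$ by (2.4). If $t\ge R$, then $\varphi(t)=1$, and (2.5) gives $2\varphi^+(t)\le1+w/C\le\varphi(t)+\varphi(t/C^2)+\eta^2$.

*Lower estimate.* If $t\le\eta C^2$, then $\varphi(t/C^2)\le\eta$, while $2\varphi^+(t)\ge\min\{w,1\}\ge\varphi(t)$. If $t\ge\eta C^2$, then $w\ge\varphi(t)=1$, so $w\ge1+(w-1)/C$. By (2.6),

$$2\varphi^+(t)\ge1+\frac wC-\frac1C\ge\varphi(t)+\varphi(t/C^2)-\eta .$$

This proves (2.7). Applying it at $t$ and at $Kt$, we obtain

$$2\big(\varphi^+(Kt)-\varphi^+(t)\big)\le\big[\varphi(Kt)-\varphi(t)\big]+\big[\varphi(Kt/C^2)-\varphi(t/C^2)\big]+2\eta .$$

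Each bracket is at most $2^{1-j}-4^{-j}$. If $t\ge R$, the first bracket is zero. If $t\le R$, the second is at most $KR/C^2\le R^2/C^2\le\eta$. In both cases

$$\varphi^+(Kt)-\varphi^+(t)\le\tfrac12(2^{1-j}-4^{-j})+2\eta_j=2^{-j}-4^{-j-1}.\qquad\square$$

We now write (2.3) as a system of inequalities. Fix an integer $k\ge1$. For $i=1,\dots,p$ and $j=0,\dots,k-1$, introduce free variables $t_{ij},v_{ij},y_{ij}$. At the top level we use the abbreviations

$$t_{ik}=t,\qquad v_{ik}=G_i(x),\qquad y_{ik}=F_i(x).$$

The linear program is

$$\mathrm{LP}_k(L,U):\begin{cases}\min&t\\ \text{s.t.}&t_{ij}\le t_{i,j+1},\qquad t_{ij}\le R_jv_{i,j+1}+t_{i,j+1}/C_j,\\ &v_{ij}\le v_{i,j+1}+\delta_jt_{i,j+1},\qquad v_{ij}\le C_jv_{i,j+1},\\ &2y_{i,j+1}\le y_{ij},\qquad2y_{i,j+1}\le v_{i,j+1}+y_{ij}/C_j,\\ &y_{i0}\le t_{i0},\qquad y_{i0}\le v_{i0},\\ &x\in D,\quad t\ge0,\end{cases}$$

where $i$ and $j$ run over the ranges above. It has $n+3pk+1$ variables and, apart from sign conditions, $m+p(6k+2)$ constraints.

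**Lemma 2.2.** *A pair $(x,t)$ with $x\in D$ and $t\ge0$ extends to a feasible point of $\mathrm{LP}_k(L,U)$ if and only if*

$$\frac{F_i(x)}{G_i(x)}\le\varphi_k\!\left(\frac t{G_i(x)}\right),\qquad i=1,\dots,p.\tag{2.8}$$

*Proof.* By homogeneity, (2.8) says that $y_{ik}\le\psi_k(t_{ik},v_{ik})$.

At a feasible point, $y_{i0}\le\psi_0(t_{i0},v_{i0})$. If $y_{ij}\le\psi_j(t_{ij},v_{ij})$, then the six inequalities of level $j$ and the monotonicity of $\psi_j$ give $y_{i,j+1}\le\psi_{j+1}(t_{i,j+1},v_{i,j+1})$. So (2.8) is necessary.

Conversely, assume (2.8). For $j=k-1,\dots,0$, give $t_{ij}$ and $v_{ij}$ the largest values allowed by the first four inequalities of level $j$, and put $y_{ij}=\psi_j(t_{ij},v_{ij})$. The remaining constraints then hold by (2.3) and (2.8). $\square$

## 3 Algorithm and Its Convergence Analysis

We first show that one solution of $\mathrm{LP}_k(L,U)$ determines about $k$ binary digits of $\rho^*$. We then state an algorithm in which $k$ is a parameter.

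### 3.1 Bounding rule

**Theorem 3.1.** *Under (1.1), the program $\mathrm{LP}_k(L,U)$ has an optimal solution, and the $x$-part $\hat x$ of every optimal solution satisfies*

$$r^*\le\Psi(\hat x)\le r^*+2^{1-k}(U-L).$$

*Proof.* Let $x^*$ solve (MLFP). By Theorem 2.1(i) and continuity, there is $\sigma\ge0$ with $\varphi_k(\sigma)=\rho^*$. Since $G_i(x^*)\le K$,

$$\frac{F_i(x^*)}{G_i(x^*)}\le\varphi_k(\sigma)\le\varphi_k\!\left(\frac{K\sigma}{G_i(x^*)}\right).$$

By Lemma 2.2, $(x^*,K\sigma)$ extends to a feasible point. The objective is nonnegative, so an optimal solution exists, and its value $\hat t$ is at most $K\sigma$. Using (2.8), $G_i(\hat x)\ge1$ and Theorem 2.1(ii), we get

$$\frac{F_i(\hat x)}{G_i(\hat x)}\le\varphi_k(\hat t)\le\varphi_k(K\sigma)\le\rho^*+2^{1-k}$$

for every $i$. Multiplying by $\Delta$ and adding $L$ gives the upper bound. The lower bound holds because $\hat x\in D$. $\square$

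**Remark 3.2.** The proof does not use convexity of $D$. The theorem remains true for any nonempty compact set $D$ satisfying (1.1), since an optimal solution then exists by compactness. In particular, a bounded mixed-integer version of (MLFP) is solved to accuracy $\epsilon$ by one mixed-integer linear program with no new integer variables.

### 3.2 Image space algorithm

**Step 1.** Choose an integer $k\ge3$. Set $L_0=L$, $U_0=U$ and $s=0$.

**Step 2.** Solve $\mathrm{LP}_k(L_s,U_s)$, and let $x^s$ be the $x$-part of the solution. Put $\gamma_s=2^{1-k}(U_s-L_s)$.

**Step 3.** If $\gamma_s\le\epsilon$, return $x^s$.

**Step 4.** Let $U_{s+1}$ be the least number of the form $L_s+j\gamma_s$, with $j$ an integer, that is at least $\Psi(x^s)$. Put $L_{s+1}=U_{s+1}-2\gamma_s$, increase $s$ by one, and go to Step 2.

The rounding in Step 4 keeps the encoding of the endpoints short.

### 3.3 Convergence analysis

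**Theorem 3.3.** *Under (1.1), at every iteration $s$ we have $L_s\le r^*\le U_s$ and*

$$0\le\Psi(x^s)-r^*\le\gamma_s=2^{1-k-s(k-2)}\Delta .$$

*Hence the algorithm terminates and returns an $\epsilon$-optimal solution.*

*Proof.* Suppose that $L_s\le r^*\le U_s$, as is the case for $s=0$. Theorem 3.1 gives $0\le\Psi(x^s)-r^*\le\gamma_s$. Step 4 gives $U_{s+1}-\gamma_s<\Psi(x^s)\le U_{s+1}$. Together these imply $L_{s+1}\le r^*\le U_{s+1}$. Finally, $\gamma_0=2^{1-k}\Delta$ and $\gamma_{s+1}=2^{2-k}\gamma_s$. $\square$

## 4 Computational Complexity Analysis

### 4.1 Number of iterations

**Lemma 4.1.** *The constants $R_j,C_j,\delta_j$ with $j<k$ are powers of two whose exponents have absolute value at most $3^k(\log_2K+8)$. They are computed from $K$ by $O(k)$ multiplications and divisions.*

*Proof.* Put $a_j=\log_2R_j$. By (2.2), $a_{j+1}=3a_j+8j+12$, so $a_j=3^j(a_0+8)-4j-8$. Each of $R_j,C_j,1/\delta_j$ lies between $1$ and $R_{j+1}\le R_k$. The operation count is immediate from (2.2). $\square$

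**Theorem 4.2.** *Assume (1.1) and $0<\epsilon<\Delta/2$. For each $k\ge3$, the algorithm finds an $\epsilon$-optimal solution of (MLFP) in at most*

$$\left\lceil\frac{\ell-1}{k-2}\right\rceil$$

*iterations. Each iteration solves one linear program with $m+p(6k+2)$ constraints and $n+3pk+1$ variables. In particular:*

*(i) For $k=\ell+1$, exactly one linear program is solved. The exponents in Lemma 4.1 are $O((\Delta/\epsilon)^{\log_23}\log2K)$.*

*(ii) For $k=2+\lceil\log_2\ell\rceil$, at most $\lceil\ell/\log_2\ell\rceil$ linear programs are solved. The exponents are $O(\ell^{\log_23}\log2K)$.*

*Proof.* By Theorem 3.3, the test in Step 3 succeeds as soon as $k-1+s(k-2)\ge\ell$. This is the same as $(s+1)(k-2)\ge\ell-1$, and $s+1$ is the number of iterations performed. Since $\ell\ge2$, both choices of $k$ are at least $3$. The bounds on the exponents follow from Lemma 4.1. $\square$

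**Remark 4.3.** (a) The analysis in [10] charges a time $T(m',n')$ for a linear program with $m'$ constraints and $n'$ variables, and obtains $(2S+1)\,T(m+2p,n+p)$. Bisection costs $\ell\,T(m+p,n+1)$. In the same model, Theorem 4.2(i) gives

$$T\big(m+p(6\ell+8),\ n+3p(\ell+1)+1\big).$$

If $T$ is a polynomial and $p\ell=O(\min\{m,n\})$, this is $O(T(m,n))$, which saves a factor of order $\ell$ over bisection. The model ignores the length of the coefficients, and we claim no improvement in bit complexity.

(b) The initial rectangle of [10] supplies $L=\max_iL_i^0$ and $U=\max_iU_i^0$. The number $K$ affects neither the iteration count nor the dimensions, so crude bounds on the denominators suffice. Suppose that the data are integers of absolute value at most $H$, and let $M=(n+1)!\,H^{n+1}$. The extreme values of $f_i$ and $q_i$ occur at vertices of $D$, so Cramer's rule gives $1/M\le q_i\le M$ and $|f_i|\le M$ on $D$. Thus $\alpha_i=1/M$ and any power of two $K\ge M^2$ are valid. So is $[L,U]=[-M^2,M^2]$, if no preliminary linear program is to be solved.

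### 4.2 Lower bounds

We now show that neither the logarithmic size nor the long encoding in Theorem 4.2(i) can be avoided by formulations of the same kind.

A *template* consists of a polyhedron $Q$ and a linear objective $c$ in variables $(\tau,u,v,w)\in R\times R^p\times R^p\times R^d$. Its *size* is the number of inequalities defining $Q$; the number of equations and the dimension $d$ are unrestricted. For a rational template, the *encoding length* is the total number of bits in its nonzero coefficients. Applied to an instance of (MLFP), a template yields the linear program

$$\begin{cases}\min&c(\tau,u,v,w)\\ \text{s.t.}&(\tau,u,v,w)\in Q,\quad Az\le b\tau,\quad z\ge0,\quad\tau\ge0,\\ &u_i=d_i^Tz+g_i\tau,\quad v_i=e_i^Tz+h_i\tau,\quad i=1,\dots,p.\end{cases}\tag{4.1}$$

Call an instance *normalized* if $D$ is bounded, and $1\le q_i\le4$ and $0\le f_i/q_i\le1$ on $D$. The template is *$\epsilon$-accurate* if, for every normalized instance, (4.1) has an optimal solution, and every optimal solution has $\tau>0$ with $z/\tau$ being $\epsilon$-optimal.

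For $p=1$, the Charnes–Cooper transformation is the $0$-accurate template "minimize $u$ subject to $v=1$". For every $p$, Theorem 4.2(i) gives an $\epsilon$-accurate template of size $O(p\log(1/\epsilon))$, in which $\tau=1$.

Fix an $\epsilon$-accurate template with $p\ge2$ and $\epsilon>0$. We test it on instances with three variables, in which the first ratio is $x_1/1$ and every other ratio is $x_2/x_3$. Then $(\tau,u,v)$ is determined by the point $\xi=(u_1,v_1,u_2,v_2)$ of the cone

$$\mathcal C=\{\xi\mid0\le u_1\le v_1,\ \ 0\le u_2\le v_2,\ \ v_1\le v_2\le4v_1\}.$$

For nonzero $\xi\in\mathcal C$, write $\Psi(\xi)=\max\{u_1/v_1,u_2/v_2\}$. Let $\Phi(\xi)$ be the minimum of $c$ over the admissible $w$, or $+\infty$ if there is none. Then $\Phi$ is a polyhedral convex function on $\mathcal C$. Every nonzero polyhedral subcone of $\mathcal C$ comes from a normalized instance, so:

**(P)** On each nonzero polyhedral cone $\mathcal K\subseteq\mathcal C$, the function $\Phi$ attains a finite minimum. Every minimizer $\xi$ is nonzero and satisfies $\Psi(\xi)\le\min_{\mathcal K\setminus\{0\}}\Psi+\epsilon$.

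For $a\in\{2,3\}$ and $\mu\in[2/3,1]$, put $\xi_a(\mu)=(\mu,1,a\mu,a)$. Let $V_a(\mu)$ be the minimum of $\Phi$ on the ray through $\xi_a(\mu)$.

**Lemma 4.4.** *If both ratios of a nonzero point $\xi\in\mathcal C$ are at least $\mu+9\epsilon$, then $\Phi(\xi)>V_a(\mu)$ for $a=2,3$.*

*Proof.* Write $\xi=\tau\bar\xi$ with $\bar v_1=1$, and let $\zeta=3\xi_a(\mu)-\bar\xi$. The denominators of $\zeta$ are $2$ and $3a-\bar v_2\in[2,8]$. Its numerators are nonnegative, because $3\mu\ge1\ge\bar u_1$ and $3a\mu\ge4\ge\bar u_2$. Moreover,

$$u_i(\zeta)-\mu v_i(\zeta)=-(\bar u_i-\mu\bar v_i)\le-9\epsilon .$$

Hence $\zeta\in\mathcal C$ and $\Psi(\zeta)\le\mu-9\epsilon/8$.

Let $\xi'=\beta\zeta+\beta'\xi_a(\mu)$, with $\beta,\beta'\ge0$, minimize $\Phi$ on the cone generated by $\zeta$ and $\xi_a(\mu)$. By (P), every minimizer on this cone has $\Psi<\mu$, so none lies on the ray through $\xi_a(\mu)$. Therefore $\beta>0$ and $\Phi(\xi')<V_a(\mu)$.

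Now $\tau\xi'+\beta\xi=\tau(3\beta+\beta')\xi_a(\mu)$. By convexity,

$$V_a(\mu)\le\frac{\tau\Phi(\xi')+\beta\Phi(\xi)}{\tau+\beta},$$

which forces $\Phi(\xi)>V_a(\mu)$. $\square$

Assume now that $\epsilon\le1/8000$. Put

$$N=\lfloor1/(4000\epsilon)\rfloor,\qquad\gamma=1/(3N),\qquad\mu_j=2/3+j\gamma\quad(0\le j\le N).$$

Note that $\gamma\ge1300\epsilon$. For each $a$ and $j$, choose a minimizer $\tau_{a,j}\,\xi_a(\mu_j)$ of $\Phi$ on the corresponding ray. For $0\le j<N$ define

$$\Gamma_{a,j}=V_a(\mu_{j+1})-V_a(\mu_j),\qquad E_j=\prod_{a\in\{2,3\}}\frac{\Gamma_{a,j}}{\tau_{a,j}\,\tau_{a,j+1}}.$$

These numbers are positive by (P) and Lemma 4.4.

**Lemma 4.5.** *For every choice of the minimizers, $E_j\ge1.09\,E_{j-1}$ for $1\le j<N$.*

*Proof.* Let $\lambda=\mu_j+13\epsilon$ and $\omega\in\{1,4\}$, and put

$$\Lambda(\xi)=\omega(u_1-\lambda v_1)+(u_2-\lambda v_2).$$

Let $V$ be the minimum of $\Phi$ on $\{\xi\in\mathcal C\mid\Lambda(\xi)\ge0\}$. This cone contains $\xi_2(\lambda)$, so by (P) both ratios of a minimizer are at most $\lambda+\epsilon$. The weights $\omega v_1$ and $v_2$ differ by a factor of at most $4$. Hence $\Lambda\ge0$ forces both ratios to be at least $\lambda-4\epsilon=\mu_j+9\epsilon$. By Lemma 4.4, $V>V_a(\mu_j)$ for $a=2,3$.

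Linear programming duality gives $\pi\ge0$ with $\Phi(\xi)\ge V+\pi\Lambda(\xi)$ on $\mathcal C$. Also $\Lambda(\xi_a(\mu))=(\mu-\lambda)(\omega+a)$. For $a,a'\in\{2,3\}$ we therefore have

$$\Gamma_{a,j}\ge V_a(\mu_{j+1})-V\ge\pi(\gamma-13\epsilon)(\omega+a)\,\tau_{a,j+1},$$

$$0<\Gamma_{a',j-1}\le V-V_{a'}(\mu_{j-1})\le\pi(\gamma+13\epsilon)(\omega+a')\,\tau_{a',j-1}.$$

In particular $\pi>0$, and division gives

$$\frac{\Gamma_{a,j}}{\Gamma_{a',j-1}}\ge\frac{99}{101}\cdot\frac{\omega+a}{\omega+a'}\cdot\frac{\tau_{a,j+1}}{\tau_{a',j-1}}.$$

Multiply the two inequalities obtained for $(a,a',\omega)=(2,3,4)$ and $(3,2,1)$. The result is

$$\frac{E_j}{E_{j-1}}\ge\left(\frac{99}{101}\right)^2\cdot\frac67\cdot\frac43>1.09.\qquad\square$$

**Theorem 4.6.** *Let $p\ge2$ and $0<\epsilon\le1/8000$.*

*(i) Every $\epsilon$-accurate template has size at least $\frac12\log_2(1/\epsilon)-7$. Consequently, no template is $0$-accurate.*

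*(ii) Every rational $\epsilon$-accurate template has encoding length $\Omega(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* Let $Q_a$ be the part of $Q$ on which $v_1=\tau$ and $(u_i,v_i)=a(u_1,\tau)$ for $i\ge2$. Then

$$V_a(\mu)=\min\{c(X)\mid X\in Q_a,\ u_1=\mu\tau,\ \tau\ge0\}.\tag{4.2}$$

The constraint $\tau\ge0$ is inactive at every optimal solution.

(i) Let the size be $\nu$. For each $a$ and $j$, choose an optimal solution of (4.2) with $\mu=\mu_j$, and let $I_{a,j}$ be the set of template inequalities active at it. We claim that the pairs $(I_{2,j},I_{3,j})$ with $j$ even are all different.

Suppose that the pairs agree for $j$ and some $j'\ge j+2$. Fix $a$, and let $X,X'$ be the two chosen solutions. By duality there are real numbers $\pi,\pi'$ such that $X$ and $X'$ minimize over $Q_a$ the functions

$$c-\pi(u_1-\mu_j\tau)\qquad\text{and}\qquad c-\pi'(u_1-\mu_{j'}\tau),$$

respectively. The two points have the same active set, so they lie in the relative interior of the same face of $Q_a$. Hence each of the two functions is minimized on the whole segment $[X,X']$. Comparing their values at $X$ and $X'$, and using $c(X')>c(X)$, we get $\pi,\pi'>0$.

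The convex combinations of the two functions have the form $c-\pi''(u_1-\mu\tau)$, where $\mu$ takes every value in $[\mu_j,\mu_{j'}]$. Each of them is minimized on $[X,X']$. So the point of the segment with $u_1/\tau=\mu$ solves (4.2). Use these points as the minimizers for $\mu_j,\mu_{j+1},\mu_{j+2}$.

Along the segment, $c$, $u_1$ and $\tau$ are affine functions of one parameter. Take two points of the segment with values $(c,u_1,\tau)$ and $(\tilde c,\tilde u_1,\tilde\tau)$, and with ratios $\mu$ and $\tilde\mu$. Both $\tilde c-c$ and

$$\tilde u_1\tau-u_1\tilde\tau=(\tilde\mu-\mu)\tau\tilde\tau$$

are fixed nonzero multiples of the difference of their parameters. Since the $\mu_j$ are equally spaced, it follows that

$$\frac{\Gamma_{a,j}}{\tau_{a,j}\tau_{a,j+1}}=\frac{\Gamma_{a,j+1}}{\tau_{a,j+1}\tau_{a,j+2}}.$$

This holds for both values of $a$. Thus $E_j=E_{j+1}$, contrary to Lemma 4.5, and the claim is proved.

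There are at most $4^\nu$ pairs of active sets. Hence $4^\nu\ge(N+1)/2\ge1/(8000\epsilon)$, which gives the bound. A $0$-accurate template would be $\epsilon$-accurate for every $\epsilon>0$, so none exists.

(ii) Let $B$ be the encoding length. In (4.2) with $\mu=\mu_j$, express $u$ and $v$ through $\tau$. The resulting program has the coefficients of the template in every column except that of $\tau$. That column is a combination of template columns with multipliers in $\frac1{3N}\{0,1,\dots,9N\}$.

Some optimal solution is obtained by solving a nonsingular square subsystem and setting the other variables to zero. For this solution, Cramer's rule shows that $\tau_{a,j}$ and $V_a(\mu_j)$ are quotients of integers with $O(B+\log N)$ bits. The same is then true of the positive numbers $E_0$ and $E_{N-1}$. By Lemma 4.5,

$$1.09^{N-1}\le E_{N-1}/E_0\le2^{O(B+\log N)}.$$

Hence $B=\Omega(N)=\Omega(1/\epsilon)$. $\square$

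For fixed $p$, each of the two bounds has the right order. Bound (i) is matched by Theorem 4.2(i). For bound (ii), let $N'=\lceil1/\epsilon\rceil$ and minimize $t_0\ge0$ subject to

$$\tau=1,\qquad4t_{j+1}=t_j,\qquad y_{ij}\le t_j,\qquad y_{ij}\le v_i,\qquad N'u_i\le\sum_{j=0}^{N'-1}y_{ij}.$$

This template has encoding length $O(p/\epsilon)$. It expresses (2.8) with a function of the form (2.1) in place of $\varphi_k$, so the proof of Theorem 3.1 shows that it is $\epsilon$-accurate.

### 4.3 One linear program with short coefficients

Theorem 4.6(ii) depends on the use of a single copy of $D$. With $\ell$ copies, bisection itself can be written as one linear program, by the standard device of replacing a lexicographic objective with rapidly decreasing weights. Let $W=2^{\ell+2}K$, and consider

$$\begin{cases}\min&\sum_{s=1}^\ell W^{-s}t_s\\ \text{s.t.}&F_i(x^s)\le2^{-s}G_i(x^s)+\sum_{j<s}2^{-j}\min\{G_i(x^s),Kt_j\}+2^{-\ell}t_s,\\ &x^s\in D,\quad t_s\ge0,\qquad i=1,\dots,p,\quad s=1,\dots,\ell.\end{cases}\tag{4.3}$$

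Replacing each minimum by a new variable with two upper bounds turns (4.3) into a linear program. This adds $O(p\ell^2)$ variables and inequalities. The new coefficients have $O(\ell^2+\ell\log K)$ bits.

**Theorem 4.7.** *Assume (1.1) and $\Psi\le U$ on $D$. Then (4.3) has an optimal solution, and in every optimal solution at least one of $x^1,\dots,x^\ell$ is $\epsilon$-optimal.*

*Proof.* The program is feasible for large $t_s$ and is bounded below. Take an optimal solution.

Each $t_s$ is the least value for which the $s$th block is feasible, given $t_1,\dots,t_{s-1}$. Otherwise we could change $x^s$, lower $t_s$ by some $\theta>0$, and raise every later $t_{s'}$ by $2^\ell K\theta$. This preserves feasibility. It lowers the objective because $2^\ell K<W-1$.

Suppose that $t_j\notin(0,1)$ for all $j<s$. Then each minimum in block $s$ equals $0$ or $G_i(x^s)$, and the block reads

$$F_i(x^s)\le\lambda_sG_i(x^s)+2^{-\ell}t_s,\qquad\lambda_s=2^{-s}+\sum_{j<s,\ t_j\ge1}2^{-j}.$$

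Thus $t_s=0$ exactly when $\rho^*\le\lambda_s$. So these $\lambda_s$ are the successive midpoints of bisection for $\rho^*$ in $[0,1]$.

If some $t_s$ lies in $(0,1)$, take the first such $s$. Then $\lambda_s<\rho^*$, and $\max_iF_i(x^s)/G_i(x^s)\le\rho^*+2^{-\ell}$.

Otherwise all $\ell$ bisection steps take place, and the final right endpoint $\lambda$ satisfies $\lambda\le\rho^*+2^{-\ell}$. Either $\lambda=\lambda_s$ for some $s$ with $t_s=0$, or $\lambda=1$. In both cases some $x^s$ has $\max_iF_i(x^s)/G_i(x^s)\le\lambda$. Since $2^{-\ell}\Delta\le\epsilon$, the theorem follows. $\square$

## 5 Numerical Comparison

Table 1 evaluates the bounds for $(p,m,n)=(3,100,8000)$, the largest dimensions tested in [10]. For illustration we take $U_i^0-L_i^0=\Delta=10^4\epsilon$, so that $\ell=14$. The entries come from the formulas above; no computational experiment is reported.

**Table 1:** Worst-case bounds for $(p,m,n)=(3,100,8000)$.

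| Method | Linear programs | Constraints | Variables |
|---|---|---|---|
| Jiao, Ma and Shang [10] | $2^{43}-1$ | 106 | 8003 |
| Bisection | 14 | 103 | 8001 |
| Theorem 4.2, $k=6$ | 4 | 214 | 8055 |
| Theorem 4.2, $k=15$ | 1 | 376 | 8136 |

The coefficients in the last two rows are outside the range of double-precision arithmetic. These programs are therefore not intended as direct input to a floating-point solver.

## 6 Conclusion

Given bounds on the optimal value and on the denominators, an $\epsilon$-optimal solution of (MLFP) can be read off from one linear program. That program adds $O(p\log(\Delta/\epsilon))$ variables and inequalities to the original constraints. It replaces the $O(\epsilon^{-p})$ linear programs in the bound of [10] and the $\lceil\log_2(\Delta/\epsilon)\rceil$ linear programs of bisection. Among templates, its size is optimal for fixed $p$, and an encoding length of order at least $1/\epsilon$ cannot be avoided.

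We leave open whether the size of a template must grow like the product $p\log(1/\epsilon)$, and whether one template can attain both bounds of Theorem 4.6 at once.
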